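# A COMMON EXTENSION OF THE FIXED POINT THEOREMS OF DARBO AND DEIMLING IN ARBITRARY BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $C$ be a nonempty bounded closed convex subset of a real Banach space $E$. Let $g:C\to E$ be continuous with one-sided Lipschitz constant $L$, and let $h:C\to E$ be a $\kappa$-set-contraction, where $L+\kappa<1$. We show that $g+h$ has a fixed point if it is weakly inward, in particular if it maps $C$ into $C$. No smoothness of $E$, interior point of $C$, or uniform continuity is required. We also construct, in a nonsmooth space, a weakly inward sum with $L=\kappa=0$ for which an initial value problem for $u'=(g+h)u-u$ has no solution.

*Mathematics Subject Classification:* 47H06, 47H08, 47H10, 34G20.

*Key words and phrases:* strongly accretive mapping; strongly pseudocontractive mapping; set-contraction; weakly inward mapping.

## 1. Introduction

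Let $E$ be a real Banach space, with normalized duality map
$$Jx=\{j\in E^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\}.$$
We say that a mapping $g$ from a subset $C$ of $E$ into $E$ has *one-sided Lipschitz constant* $L\in\mathbb R$ if, for any $x,y\in C$, some $j\in J(x-y)$ satisfies
$$\langle gx-gy,j\rangle\le L\|x-y\|^2 .$$
When $L<1$, the mapping $g$ is *strongly pseudocontractive* and $I-g$ is *strongly accretive*.

Park and Jeong [17] studied the Mann and Ishikawa iterations for such mappings under a smoothness condition on $E$. For the existence of the points being approximated they rely on a surjectivity theorem from [15] and on the following result of Deimling [6] (see also Martin [12]). The remaining terminology is recalled in Section 2.

THEOREM D. *A continuous, strongly pseudocontractive, weakly inward mapping on a nonempty closed convex subset of a Banach space has a fixed point.*

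A second classical source of fixed points is compactness, through Schauder's theorem and its extension to set-contractions by Darbo [5]. For the weakly inward versions see [7]. Neither source needs any assumption on the space. It is natural to ask whether the two can be added. In the simplest case the question is this. Suppose that $T=g+h$ maps a bounded closed convex set $C$ into itself, where $g$ is continuous and strongly pseudocontractive and $h$ is compact. Must $T$ have a fixed point?

The results on such sums that we know all require something more. Theorems of Krasnosel'skii type [11, 9] impose a condition such as $g(C)+h(C)\subset C$, which makes $(I-g)^{-1}h$ a self-map of $C$. Degree theory [4] uses an open domain. The method of [6, 12] passes through the problem
$$\frac{du}{dt}=Tu-u,\qquad u(0)=u_0,\qquad u(t)\in C. \tag{1}$$
For sums, such equations have been solved under uniform continuity assumptions (see [13, 20]), and by Schmidt [18] for merely continuous mappings defined on a full neighbourhood of the initial point. For perturbed $m$-accretive evolution equations see also [3].

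Smoothness helps in a similar way. Under the hypotheses of [17], the inequality taken there from [16] shows that the Mann step $T_\lambda=(1-\lambda)I+\lambda T$ satisfies
$$\|T_\lambda x-T_\lambda y\|^2\le\big(1-2\lambda(1-L)\big)\|x-y\|^2+2\lambda\|hx-hy\|\,\|x-y\|+o(\lambda)$$
uniformly on $C$. This uniformity is not available in a general space.

In this paper we answer the question affirmatively in every Banach space. More generally, on a nonempty bounded closed convex set, a weakly inward sum of a continuous mapping with one-sided Lipschitz constant $L$ and a $\kappa$-set-contraction has a fixed point whenever $L+\kappa<1$ (Theorem 4.1). The boundary condition is imposed only on the sum. We deduce this from a Leray–Schauder principle for a wider class of operators (Theorem 3.2), which also contains Theorem D.

We then show that the method of differential equations cannot give this result. In a suitable nonsmooth space there is a weakly inward sum with $L=\kappa=0$ for which (1) has no solution on any interval (Theorem 5.1). Thus Schmidt's theorem does not extend to mappings given only on a closed convex set.

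Our positive results concern existence. They apply to every continuous self-map of a finite-dimensional ball, and we make no claim about convergence of the Mann iteration.

## 2. Preliminaries

We fix three notions and then prove three lemmas.

**[A]** For a closed convex set $C$ and $x\in C$, let $I_C(x)$ be the closure of $\{\lambda(y-x):\lambda\ge0,\ y\in C\}$. This is a closed convex cone, and each $v\in I_C(x)$ satisfies $\operatorname{dist}(x+tv,C)=o(t)$ as $t\downarrow0$. A mapping $T:C\to E$ is *weakly inward* if $Tx-x\in I_C(x)$ for all $x\in C$.

**[B]** The Kuratowski measure $\alpha(S)$ of a bounded set $S$ is the infimum of the numbers $d$ such that $S$ has a finite cover by sets of diameter at most $d$. It vanishes exactly on relatively compact sets, and $\alpha(\operatorname{co}S)=\alpha(S)$ (see [7]). For $\kappa\ge0$, a *$\kappa$-set-contraction* is a continuous mapping $f$ such that $f(S)$ is bounded and $\alpha(f(S))\le\kappa\alpha(S)$ for every bounded subset $S$ of its domain. We allow $\kappa\ge1$. A *compact* mapping is a $0$-set-contraction.

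**[C]** A mapping $A:D\subset E\to E$ is *of type $(k,\kappa)$* if there are a Banach space $Z$ and a $\kappa$-set-contraction $f:D\to Z$ with the following property: for any $x,y\in D$, some $j\in J(x-y)$ satisfies
$$\langle Ax-Ay,j\rangle\ge\big(k\|x-y\|-\|fx-fy\|\big)\|x-y\|. \tag{2}$$

The following observation will be used several times. Suppose that $k>0$, that $\{x_n\}\subset D$ is bounded, and that
$$k\|x_n-x_m\|\le\|fx_n-fx_m\|+\delta_n+\delta_m,\qquad \delta_n\to0. \tag{3}$$
Pulling back a finite cover of $\{fx_n\}$ and discarding finitely many terms gives $k\alpha(\{x_n\})\le\alpha(\{fx_n\})$. Hence $\{x_n\}$ has a convergent subsequence if $\kappa<k$.

The first lemma provides a substitute for the distance to a solution, before any solution is known to exist. It uses McShane's theorem [14]: a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Applied to each coordinate, this gives the same statement for mappings into $\ell_\infty(\Gamma)$.

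LEMMA 2.1. *Let $D\ne\emptyset$, and let $A:D\to E$ and $f:D\to Z$ satisfy (2) with $k>0$. Then there is a function $\Phi:Z\times E\to[0,\infty)$ such that*

*(i) $\Phi(q,z)$ is convex and $1$-Lipschitz in $z$, and $k^{-1}$-Lipschitz in $q$;*

*(ii) $\|z-z'\|\le\Phi(q,z)+\Phi(q',z')+k^{-1}\|q-q'\|$ for all $q,q',z,z'$;*

*(iii) $(1+ks)\Phi(q,x)\le\Phi(q,x+sAx)+s\|q-fx\|$ for all $q\in Z$, $x\in D$ and $s>0$.*

PROOF. Embed $E$ linearly and isometrically in $X=\ell_\infty(\Gamma)$. Fix $t>0$. By (2),
$$(1+kt)\|x-y\|\le\|(x+tAx)-(y+tAy)\|+t\|fx-fy\|\qquad(x,y\in D).$$
Give $Z\times X$ the metric $t\|q-q'\|+\|p-p'\|$. The mapping $(fx,x+tAx)\mapsto x$ is then well defined and $(1+kt)^{-1}$-Lipschitz. Extend it, with the same constant, to $R_t:Z\times X\to X$.

Let $p_t(q)$ be the fixed point of the contraction $R_t(q,\cdot)$. The Lipschitz bound for $R_t$ gives
$$\|p_t(q)-p_t(q')\|\le k^{-1}\|q-q'\| \tag{4}$$
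and, for $x\in D$,
$$(1+kt)\|x-p_t(q)\|\le\|x+tAx-p_t(q)\|+t\|q-fx\|.$$
In particular $k\|x-p_t(q)\|\le\|Ax\|+\|q-fx\|$, so $p_t(q)$ is bounded in $t$. The difference quotients at $0$ of the convex function $s\mapsto\|x+sAx-p_t(q)\|$ are nondecreasing. Therefore
$$(1+ks)\|x-p_t(q)\|\le\|x+sAx-p_t(q)\|+s\|q-fx\|\qquad(s\ge t). \tag{5}$$

Choose a free ultrafilter $\mathcal U$ on $\mathbb N$ and put
$$\Phi(q,z)=\lim_{\mathcal U}\|z-p_{1/n}(q)\|.$$
Then (i) and (ii) follow from (4) and the triangle inequality, and (iii) follows from (5). □

The second lemma is a form of Ekeland's principle with a parameter. The iteration in its proof is that of Borwein and Preiss [2], and parametric versions are due to Georgiev [10] and Veselý [19]. We include the argument for the case we need.

LEMMA 2.2. *Let $Q$ be a metric space and $C$ a nonempty closed convex subset of a Banach space. Let $F:Q\times C\to[0,\infty)$ be convex and continuous in $y\in C$, and suppose that $\sup_y|F(q',y)-F(q,y)|\to0$ as $q'\to q$. Let $\varepsilon>0$.*

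*(i) There is a continuous $r:Q\to C$ with $F(q,r(q))\le\inf_C F(q,\cdot)+\varepsilon$ for all $q$.*

*(ii) There is a continuous $r:Q\to C$ with $F(q,r(q))\le F(q,y)+\varepsilon\|y-r(q)\|$ for all $q$ and $y$.*

PROOF. (i) The sets $\{q:F(q,y)<\inf_C F(q,\cdot)+\varepsilon\}$, $y\in C$, form an open cover of $Q$. Take a locally finite partition of unity $\{\omega_y\}$ subordinate to it. By convexity, $r(q)=\sum_y\omega_y(q)y$ has the required property.

(ii) Put $\varepsilon_n=2^{-n-1}\varepsilon$ and $F_0=F$. Given $F_n$, use (i) to choose a continuous $r_n$ which minimizes it to within $4^{-n}$, and put
$$F_{n+1}(q,y)=F_n(q,y)+\varepsilon_n\|y-r_n(q)\|.$$
This function again satisfies the hypotheses. Omitting $q$, and noting that $F_{n+1}(r_n)=F_n(r_n)$, we have
$$\varepsilon_n\|r_{n+1}-r_n\|=F_{n+1}(r_{n+1})-F_n(r_{n+1})\le4^{-n-1}+4^{-n}.$$
So $r_n$ converges uniformly to a continuous $r:Q\to C$. Since $F_n-F$ is $\varepsilon$-Lipschitz in $y$,
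$$F(r_n)\le F(y)+\varepsilon\|y-r_n\|+4^{-n}.$$
Let $n\to\infty$. □

The third lemma is an approximate Darbo theorem which tolerates an error proportional to the displacement. Its proof uses the intersection properties of balls in $\ell_\infty$ (compare [1]).

LEMMA 2.3. *Let $Z=\ell_\infty(\Lambda)$, let $\Theta:Z\to Z$ be continuous with bounded range, and write $\Delta(q)=\|q-\Theta q\|$. Suppose that $0\le\theta<1$, $\eta>0$, and*
$$\alpha(\Theta(S))\le\theta\Big(\alpha(S)+2\sup_S\Delta\Big)+\eta$$
*for every nonempty bounded $S\subset Z$. Then $\Delta(q)\le6\eta/(1-\theta)^2$ for some $q$.*

PROOF. A *box* is a nonempty bounded product of closed intervals. Let $B(q)$ be the closed ball with centre $\Theta q$ and radius $\theta\Delta(q)$. We construct finite families $\mathcal B_n$ of boxes of diameter at most $d_n$, where $d_{n+1}=\theta d_n+4\eta$, such that
$$B(q)\text{ meets a member of }\mathcal B_n\text{ for every }q\in Q_n:=\operatorname{co}\bigcup\mathcal B_n. \tag{6}$$
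Let $\mathcal B_0$ consist of one closed ball containing the range of $\Theta$, and let $d_0$ be its diameter.

Suppose $\mathcal B_n$ is given. Then $\alpha(Q_n)\le d_n$. Split $Q_n$ into finitely many nonempty sets $S$ on each of which $\Delta$ oscillates by at most $\eta$. Each $\Theta(S)$ has a finite cover by sets of diameter at most $\theta d_n+2\theta\sup_S\Delta+2\eta$. A subset of $Z$ of diameter $d$ lies in a ball of radius $d/2$. We thus obtain finitely many centres $c$ such that every $q\in Q_n$ satisfies
$$\|\Theta q-c\|\le\theta\Delta(q)+\tfrac12\theta d_n+2\eta$$
for one of them. In other words, $B(q)$ meets one of finitely many closed balls $G$ of radius $d_{n+1}/2$.

For $H\in\mathcal B_n$, let $\pi_H$ be the coordinatewise nearest point map onto $H$. Let $\mathcal B_{n+1}$ consist of all the sets $\pi_H(G)$. These are boxes of diameter at most $d_{n+1}$, and $Q_{n+1}\subset Q_n$. If $a\in B(q)\cap G$ and $b\in B(q)\cap H$, then each coordinate of $\pi_Ha$ lies between the corresponding coordinates of $a$ and $b$. Hence $\pi_Ha\in B(q)$, and (6) holds for $n+1$.

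Now fix $n$ with $d_n\le5\eta/(1-\theta)$. Choose one point from each member of $\mathcal B_n$, and let $P$ be the convex hull of these points. By (6),
$$\operatorname{dist}(\Theta q,P)\le\theta\Delta(q)+d_n\qquad(q\in P).$$
Lemma 2.2(i) gives a continuous $\pi:Z\to P$ with $\|\pi w-w\|\le\operatorname{dist}(w,P)+\eta$. By Brouwer's theorem, $q=\pi\Theta q$ for some $q\in P$. For this point $\Delta(q)\le\theta\Delta(q)+d_n+\eta$, which proves the lemma. □

## 3. Existence theorems for the solution of $Ax=0$ when $A$ is strongly accretive up to a set-contraction

We first treat bounded operators, and then remove the boundedness by a cut-off.

THEOREM 3.1. *Let $C$ be a nonempty bounded closed convex subset of a real Banach space $E$. Suppose $A:C\to E$ is continuous, has bounded range, and satisfies*

*(i) $A$ is of type $(k,\kappa)$ with $\kappa<k$;*

*(ii) $-Ax\in I_C(x)$ for all $x\in C$.*

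*Then $A$ has a zero in $C$.*

PROOF. Let $f:C\to Z$ be as in (2). An isometric embedding changes neither (2) nor the Kuratowski measure, so we may assume $Z=\ell_\infty(\Lambda)$. Take $\Phi$ from Lemma 2.1, and let $M>0$ bound $\|Ax\|$ on $C$.

By (ii) and the continuity of $A$, for each $x\in C$ there are points $x_t\in C$ with
$$x_t=x-tAx+o(t),\qquad x_t+tAx_t=x+o(t)\qquad(t\downarrow0).$$
Lemma 2.1(iii), applied at $x_t$ with $s=t$, gives for every $q\in Z$
$$(1+kt)\Phi(q,x_t)\le\Phi(q,x)+t\|q-fx\|+o(t). \tag{7}$$
We shall not need these remainders to be uniform in $x$.

Fix $\varepsilon>0$, and let $r:Z\to C$ be given by Lemma 2.2(ii) for $F=\Phi$. For $x=r(q)$ we have
$$\Phi(q,x_t)\ge\Phi(q,x)-\varepsilon Mt-o(t).$$
Insert this in (7), divide by $t$, and let $t\downarrow0$. With $\Theta=f\circ r$ and $\Delta(q)=\|q-\Theta q\|$, we obtain
$$k\,\Phi(q,r(q))\le\Delta(q)+\varepsilon M\qquad(q\in Z). \tag{8}$$
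By Lemma 2.1(ii), it follows that
$$k\|r(q)-r(q')\|\le\|q-q'\|+\Delta(q)+\Delta(q')+2\varepsilon M .$$
Put $\theta=\kappa/k<1$. For nonempty bounded $S\subset Z$ we conclude that
$$\alpha(\Theta(S))\le\kappa\,\alpha(r(S))\le\theta\Big(\alpha(S)+2\sup_S\Delta\Big)+2\varepsilon M .$$
Lemma 2.3 now gives a point $q$ with $\Delta(q)\le12\varepsilon M/(1-\theta)^2$. By (8) and Lemma 2.1(i), the point $x=r(q)$ satisfies
$$k\,\Phi(fx,x)\le2\Delta(q)+\varepsilon M .$$

The function $\Phi$ does not depend on $\varepsilon$. Letting $\varepsilon\to0$, we therefore find $y_n\in C$ with $\Phi(fy_n,y_n)\to0$. By Lemma 2.1(ii) this sequence satisfies (3), so a subsequence converges to some $x\in C$. By continuity, $\Phi(fx,x)=0$.

Lemma 2.1(ii) then gives $\|z-x\|\le\Phi(fx,z)$ for all $z$. Using (7) with $q=fx$, we get $\|x_t-x\|=o(t)$. Since $x_t-x=-tAx+o(t)$, this means that $Ax=0$. □

THEOREM 3.2. *Let $C$ be a closed convex subset of a real Banach space $E$, let $U$ be a bounded relatively open subset of $C$, and let $x_0\in U$. Suppose $A:\overline U\to E$ is continuous and satisfies*

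*(i) $A$ is of type $(k,\kappa)$ with $\kappa<k$;*

*(ii) $-Ax\in I_C(x)$ for all $x\in U$;*

*(iii) $Ax+\nu(x-x_0)\ne0$ for all $x\in\overline U\setminus U$ and $\nu>0$.*

*Then $A$ has a zero in $\overline U$.*

PROOF. We may assume that $A$ has no zero in $\overline U\setminus U$. Then the closed set
$$S=\{x\in\overline U:\ \mu Ax+(1-\mu)k(x-x_0)=0\ \text{ for some }\mu\in[0,1]\}$$
lies in $U$ and contains $x_0$. For $x\in S$ with parameter $\mu$, inequality (2) for the pair $x,x_0$ gives
$$k\|x-x_0\|\le\mu\big(\|Ax_0\|+\|fx-fx_0\|\big). \tag{9}$$

We claim that $S$ is compact. Let $y_n\in S$ have parameters $\mu_n$, and assume $\mu_n\to\mu$. If $\mu=0$, then $y_n\to x_0$ by (9). If $\mu>0$, then $Ay_n+\nu(y_n-x_0)\to0$ with $\nu=k(1-\mu)/\mu\ge0$. In that case (2) shows that $\{y_n\}$ satisfies (3). This proves the claim.

Choose $\rho>0$ so small that $N=\{x\in C:\operatorname{dist}(x,S)\le\rho\}$ lies in $U$ and $A$ is bounded on $N$. Let $C'$ be the intersection of $C$ with a closed ball whose interior contains $N$. On $C'$ define
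$$\chi(x)=\max\{1-\operatorname{dist}(x,S)/\rho,\ 0\},\qquad \tilde Ax=\chi(x)Ax+(1-\chi(x))k(x-x_0).$$
Here and below, a term whose scalar coefficient vanishes is read as $0$. The mapping $\tilde A$ is continuous and bounded. Since $I_{C'}(x)=I_C(x)$ for $x\in N$, we also have $-\tilde Ax\in I_{C'}(x)$ for all $x\in C'$.

Let $M$ bound $\|Ay-k(y-x_0)\|+\|fy\|$ on $N$, and define
$$\tilde fx=\big(\chi(x)fx,\ M\chi(x)\big)\in Z\oplus_1\mathbb R .$$
On a set $W\subset C'$, the first component takes its values in $\operatorname{co}(\{0\}\cup f(W\cap N))$. Hence $\tilde f$ is a $\kappa$-set-contraction.

Take $x,y\in C'$, labelled so that $\chi(x)\le\chi(y)$. Then
$$\tilde Ax-\tilde Ay=\chi(x)(Ax-Ay)+(1-\chi(x))k(x-y)+(\chi(x)-\chi(y))\big(Ay-k(y-x_0)\big)$$
and
$$\chi(x)\|fx-fy\|\le\|\chi(x)fx-\chi(y)fy\|+|\chi(x)-\chi(y)|\,\|fy\|.$$
Use the functional $j$ from (2) if $\chi(x)>0$, and any $j\in J(x-y)$ otherwise. The two formulas show that $\tilde A$ and $\tilde f$ satisfy (2).

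By Theorem 3.1, $\tilde Ax=0$ for some $x\in C'$. If $\chi(x)=0$, then $x=x_0$, which is impossible because $\chi(x_0)=1$. So $x\in N$, and the equation $\tilde Ax=0$ shows that $x\in S$. Therefore $\chi(x)=1$ and $Ax=0$. □

COROLLARY 3.3. *Let $C$ be a nonempty closed convex subset of a real Banach space $E$. Let $A:C\to E$ be continuous and of type $(k,\kappa)$ with $\kappa<k$, and suppose $-Ax\in I_C(x)$ for all $x\in C$. If $C$ is unbounded, suppose also that the mapping $f$ in (2) satisfies $\limsup_{\|x\|\to\infty}\|fx\|/\|x\|<k$. Then $A$ has a zero.*

PROOF. Fix $x_0\in C$. The solutions of $Ax+\nu(x-x_0)=0$ with $\nu>0$ satisfy (9), so they form a bounded set. Apply Theorem 3.2 with $U$ the intersection of $C$ and a sufficiently large open ball. □

For $f=0$ this is Theorem D. Taking also $C=E$, and subtracting a constant from $A$, gives the surjectivity of continuous strongly accretive operators used in [17].

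## 4. Fixed point theorem for the sum of a strongly pseudocontractive mapping and a set-contraction

We can now answer the question raised in the introduction.

THEOREM 4.1. *Let $C$ be a nonempty bounded closed convex subset of a real Banach space $E$. Let $g:C\to E$ be continuous with one-sided Lipschitz constant $L$, and let $h:C\to E$ be a $\kappa$-set-contraction. Suppose $T=g+h$ is weakly inward.*

*(i) If $L+\kappa<1$, then the fixed point set of $T$ is nonempty and compact.*

*(ii) If $L+\kappa=1$, then $\inf_{x\in C}\|x-Tx\|=0$.*

*(iii) If $L+\kappa=1$, $\kappa>0$, and $\alpha(h(S))<\kappa\alpha(S)$ whenever $S\subset C$ and $\alpha(S)>0$, then $T$ has a fixed point.*

PROOF. The operator $A=I-T$ satisfies (2) with $k=1-L$ and $f=h$, and $-Ax\in I_C(x)$ for all $x\in C$.

In case (i), Corollary 3.3 gives a zero of $A$. The set of zeros is closed, and every sequence of zeros satisfies (3). So this set is compact.

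In case (ii), fix $x_0\in C$. For $n\ge1$ the operator $x\mapsto Ax+n^{-1}(x-x_0)$ is of type $(\kappa+n^{-1},\kappa)$ and satisfies the boundary condition of Corollary 3.3. It therefore has a zero $x_n$, and $\|Ax_n\|\le n^{-1}\operatorname{diam}C$.

In case (iii), this sequence satisfies (3) with $k=\kappa$. Hence $\kappa\alpha(\{x_n\})\le\alpha(\{hx_n\})$, which forces $\alpha(\{x_n\})=0$. Any cluster point is a fixed point of $T$. □

The constant $1$ in (i) is sharp. The isometry $Vx=(1,x_1,x_2,\dots)$ maps the unit ball of $c_0$ into itself and has no fixed point. For $0\le L\le1$ it is the sum of $g=LV$ and $h=(1-L)V$.

## 5. Nonexistence theorem for the associated initial value problem

For $h=0$, problem (1) is solvable under the hypotheses of Theorem 4.1(i) [12]. Our last result shows that a compact term can destroy this.

THEOREM 5.1. *There are a separable Banach space $E$, a bounded closed convex set $C\subset E$ containing $0$, a continuous $g:C\to E$ with one-sided Lipschitz constant $0$, and a compact $h:C\to E$ with the following properties. The sum $T=g+h$ is weakly inward, but for no $\delta>0$ is there a differentiable $u:[0,\delta]\to C$ with $u'=Tu-u$ and $u(0)=0$.*

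As in Dieudonné's example [8], the growth comes from a square root. Here the square root is paired with rapid rotations in small discs, which compensate for it in the one-sided Lipschitz condition.

PROOF. *Step 1. The set.* Regard $\mathbb C$ as the Euclidean plane, with scalar product $\zeta\cdot\zeta'$. Indices are positive integers, and $n\equiv l$ means that $n$ and $l$ have the same parity. Put $w_l=20^{-l}$ and $\gamma_l=2^{-l^2}$. With $e_l$ the unit vectors of $\ell_1(\mathbb C)$, let
$$\tilde e_l=e_l+i\sum_{n>l,\ n\equiv l}\frac{\gamma_n}{\gamma_l}\,e_n,\qquad K=\Big\{\sum_l\gamma_lw_lz_l\tilde e_l:\ z_l\in\mathbb C,\ |z_l|\le1\Big\}.$$
Then $\|\tilde e_l-e_l\|\le4^{-l}$, and $K$ is compact and convex. The coordinates of a point $y\in K$ are
$$y_l=\gamma_l\Big(w_lz_l+i\sum_{n<l,\ n\equiv l}w_nz_n\Big). \tag{10}$$
Solving (10) recursively defines each $z_l$ as a continuous linear function of $y\in\ell_1(\mathbb C)$.

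Let $Y$ be the $\ell_1$-sum of $\mathbb R$, $\mathbb R$, $\ell_1$ and $\ell_1(\mathbb C)$, with points $x=(\tau,s,m,y)$. Put
$$C_0=[0,1]\times[0,1]\times\{m\in\ell_1:m\ge0,\ \|m\|\le25\}\times K .$$

*Step 2. The mapping.* For each $l$ choose continuous functions as follows.

- $\varphi_l:\mathbb R\to[0,1]$ vanishes outside $(2^{-l},4\cdot2^{-l})$ and equals $1$ on $[\frac54 2^{-l},3\cdot2^{-l}]$.
- $b_l:\mathbb R\to[0,2^{l+3}]$ vanishes outside $(\frac34 2^{-l},2^{-l})$ and has integral $1$.
- $\psi_l:K\to[0,1]$ vanishes unless $|z_l|>\frac14$ and $|z_n|<w_l/10$ for all $n\le l-2$. It equals $1$ if $|z_l|\ge\frac12$ and $z_n=0$ for all $n\le l-2$.

On $C_0$ define
$$a_l=\varphi_l(s)\psi_l(y)\Big(2\Big(\sum_{n\ge l-1}m_n\Big)^{1/2}+2^{-l}\Big),\qquad v_l=4ia_l\frac{z_l}{|z_l|},$$
where $v_l=0$ if $z_l=0$. Put $\sigma=(1-s)\max\{\tau^2/4-\|m\|,0\}$ and
$$Tx=\Big(1,\ \ s+\sigma,\ \ (a_l)_l,\ \ y+\sum_l\big[v_l+\gamma_lw_l\,\sigma\, b_l(s)(1-|z_l|)\big]\tilde e_l\Big).$$

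At any point, $a_l\ne0$ for at most one even and one odd $l$. Hence $\sum_la_l\le22$, and
$$\sum_{l>N}a_l\le4\Big(\sum_{n\ge N}m_n\Big)^{1/2}+2^{-N}.$$
The right side can be made arbitrarily small on a neighbourhood of any given point. Since $|v_l|=4a_l$ and $\sum_l\gamma_lw_l2^{l}<\infty$, it follows that $(a_l)_l$, $(v_l)_l$ and $T$ are continuous.

The first three components of $Tx$ lie in the corresponding factors of $C_0$. In the last component, the $l$-th summand changes only $z_l$, and when $|z_l|=1$ it does so tangentially to the unit circle. Since $I_{C_0}(x)$ is a closed convex cone, $T$ is weakly inward.

*Step 3. The one-sided estimate.* Write
$$Tx=T_0x+\big(0,0,(a_l)_l,(v_l)_l\big).$$
The mapping $T_0$ is compact. Indeed, its last component is $y\in K$ plus a series whose terms have finite-dimensional ranges and are dominated in norm by a summable sequence. For $p=0,1$ put
$$a^p=\sum_{l\equiv p}a_l,\qquad v^p=\sum_{l\equiv p}v_l .$$
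Then $f=(T_0,a^0,v^0,a^1,v^1)$ is a compact mapping into the $\ell_1$-sum $Z$ of $Y,\mathbb R,\mathbb C,\mathbb R,\mathbb C$.

Let $x\ne x'$ be in $C_0$, and let $\xi\in Y^*$ satisfy $\|\xi\|=1$ and $\xi(x-x')=\|x-x'\|$. Primes will denote values at $x'$. We claim that
$$\xi(Tx-Tx')\le\|fx-fx'\|. \tag{11}$$
It suffices to show that the coordinates $a_l,v_l$ with $l\equiv p$ contribute at most
$$d_p=|a^p(x)-a^p(x')|+|v^p(x)-v^p(x')|$$
to the left side. This is immediate unless $a_j>0$ and $a'_l>0$ for two different indices $j,l\equiv p$. By symmetry we may then assume $j\le l-2$.

By the choice of $\psi_j$ and $\psi_l$, we have $|z_j|>\frac14$, and also $|z_n|<w_j/10$ for $n\le j-2$ and $|z'_n|<w_j/10$ for $n\le j$. So (10) shows that both
$$\Big|\frac{y_j-y'_j}{\gamma_j}-w_jz_j\Big|\qquad\text{and}\qquad\Big|\frac{y_l-y'_l}{\gamma_l}-iw_jz_j\Big|$$
are at most
$$\frac{2w_j}{10}\sum_{n\ge1}w_n+2\sum_{n\ge j+2}w_n=\frac{3w_j}{190}<\frac{w_j|z_j|}{8}.$$
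The components $\xi_j,\xi_l\in\mathbb C$ of $\xi$ on these two coordinates are the unit vectors in the directions of $y_j-y'_j$ and $y_l-y'_l$. Writing $\omega=z_j/|z_j|$, we deduce that
$$|\xi_j-\omega|\le\tfrac14,\qquad|\xi_l-i\omega|\le\tfrac14 .$$
Since $v_j=4a_j\,i\omega$, this gives
$$(\xi_j-\xi_l)\cdot v_j\le4a_j\big(\tfrac14-\tfrac34\big)=-2a_j.$$
The contribution in question is therefore at most
$$a_j+a'_l+\xi_j\cdot v_j-\xi_l\cdot v'_l\le2a_j+(\xi_j-\xi_l)\cdot v_j+d_p\le d_p .$$
This proves (11).

Now let $E=Y\oplus_1Z$ and $C=C_0\times\{0\}$, and define
$$g(x,0)=(Tx,-fx),\qquad h(x,0)=(0,fx).$$
Then $h$ is compact, and $g+h$ is $T$ under the identification of $C$ with $C_0$. Let $\zeta\in Z^*$ be a norm-one functional norming $fx-fx'$. The functional $(\xi,\zeta)$ norms $(x-x',0)$, and by (11) it is nonpositive on $g(x,0)-g(x',0)$. So $g$ has one-sided Lipschitz constant $0$.

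*Step 4. There is no solution.* Suppose $u=(\tau,s,m,y)$ is a solution on $[0,\delta]$ with $u(0)=0$. Put $\mu=\|m\|=\sum_lm_l$, and decrease $\delta$ so that $\mu\le1$. We have $\tau=1-e^{-t}$ and
$$\dot s=\sigma\ge0,\qquad \dot m_l=a_l-m_l,\qquad \dot z_l=\frac{v_l}{\gamma_lw_l}+\dot s\,b_l(s)(1-|z_l|).$$
If $s$ vanished on an interval $[0,t_1]$ with $t_1>0$, then all $a_l$, and hence $m$, would vanish there. This would give $\dot s=\tau^2/4>0$ on $(0,t_1)$. Therefore
$$s(t)>0\qquad(0<t\le\delta). \tag{12}$$

As long as $s\le2^{-l}$, we have $a_l=0$. Consequently $m_l=0$ and $z_l=1-\exp(-\int_0^sb_l)$. In particular $z_l=0$ while $s\le\frac342^{-l}$. Once $s\ge2^{-l}$, only the rotation acts on $z_l$, so $|z_l|=1-e^{-1}>\frac12$.

Given $t>0$, use (12) to choose $l$ with $\frac542^{-l}\le s(t)\le3\cdot2^{-l}$. At this time $|z_l|>\frac12$, and $z_n=0$ and $m_n=0$ for all $n\le l-2$. Hence $a_l=2\sqrt\mu+2^{-l}$, and
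$$\dot\mu\ge2\sqrt\mu+2^{-l}-\mu>\sqrt\mu .$$
Thus $\mu>0$ and $(\sqrt\mu)'\ge\frac12$ on $(0,\delta]$. It follows that $\mu(t)\ge t^2/4\ge\tau(t)^2/4$. So $\sigma=0$ on $[0,\delta]$, and $s\equiv0$. This contradicts (12). □

The space in Theorem 5.1 is not smooth, and $T$ is weakly inward rather than a self-map of $C$. We do not know whether there is such an example in a smooth space, or one with $T(C)\subset C$.
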